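\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Zero-inflated generalized extreme value regression with more predictors than observations and unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
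The zero-inflated generalized extreme value (GEV) regression model describes a binary outcome when some subjects are immune. We study it with $n$ observations of $p$ Gaussian predictors, without sparsity and without knowledge of their covariance. The covariance matrix and the coefficient vector are bounded in norm, and the scalar parameters lie in a compact set. In linear regression, the signal strength cannot be consistently estimated in this setting once $p\ge n^{1+\eta}$, for any $\eta>0$. We show that binary regression behaves differently. When the cure probability is constant, we estimate it, the GEV shape, the intercept and the signal strength at rate $n^{-1/2}$ if $p=O(n)$, and consistently if $p\le n^{1+\eta}$ with $\eta$ small enough. Among known links given by a nondegenerate distribution function, the probit is the only one for which the obstruction of the linear model persists. Near almost every parameter value of a non-probit model with $k$ unknown scalars, we prove that the minimax rate for $p\ge n^{1+\eta}$ is $\min\{1,(p^k/n^{k+1})^{1/2}\}$. The local threshold for the cure fraction in the zero-inflated GEV model is thus $n\asymp p^{4/5}$. For logistic regression without intercept, the threshold for the signal strength is $n\asymp p^{3/4}$. Under a rank condition, root-$n$ estimation extends to a cure probability that also depends on all the predictors.
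\end{abstract}

\section{Introduction}
\label{sec:intro}

Binary regression with a generalized extreme value (GEV) link was developed for unbalanced data by \cite{wang10} and \cite{co13}. A separate difficulty in health studies is that some subjects cannot experience the outcome, and that we do not know which. \cite{ddd11} treated this cure fraction in logistic regression; see also \cite{tomo26}. \cite{ddd21} combined the two features in the zero-inflated GEV model and studied its identifiability in fixed dimension. They left open its asymptotic theory, and inference when the predictors far outnumber the subjects, as in genetic studies. Penalized estimators for zero-inflated binary data have since been proposed by \cite{ndoye25}.

Genetic effects are often numerous and small, and then the coefficient vector cannot be recovered. One may still hope to learn the proportion of immunes, the shape of the link, and the standard deviation $\sigma$ of the linear predictor. The last of these is called the signal strength, and it determines the heritability of the outcome.

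When the covariance matrix $\Sigma$ of the predictors is known, moment estimators of $\sigma$ are available for linear models \citep{dicker14} and for generalized linear models \citep{kv18,clm24}. Much less is available when $\Sigma$ is unknown. \cite{clm24} obtain root-$n$ estimators provided that the sample covariance is invertible. \cite{sawaya23} use only moments of the response, for centred predictors and certain asymmetric links; a binary response supplies just one such moment. In linear regression, no consistent estimator exists when $p\ge n^{1+\eta}$ \citep{vg18}. For well-conditioned $\Sigma$, \cite{kv18} show that accuracy $\epsilon$ takes about $p^{1-1/\log(1/\epsilon)}$ observations in the linear model, and they obtain an upper bound of the same form for logistic regression without intercept. This exponent tends to one as $\epsilon\to0$.

Our aim is to show that this barrier is exceptional in binary regression, and to find what replaces it. We work with Gaussian predictors, bounded $\|\Sigma\|$ and coefficient norm, and a compact set of scalar parameters. For a constant cure probability we obtain three results.
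\begin{itemize}
\item For the GEV link with any real shape, and for every known nondegenerate link other than the probit, all scalar parameters have root-$n$, asymptotically normal estimators whenever $p=O(n)$. These remain consistent for $p\le n^{1+\eta}$, for some $\eta>0$. For the probit link, $\sigma$ has no uniformly consistent estimator when $p\ge n^{1+\eta}$, whatever $\eta>0$.
\item Near almost every parameter value of such a non-probit model with $k$ unknown scalars, uniformly consistent estimation is possible if and only if $n/p^{k/(k+1)}\to\infty$. The threshold is $p^{2/3}$ for logistic regression, $p^{3/4}$ for GEV regression and $p^{4/5}$ for zero-inflated GEV regression.
\item In the logistic problem of \cite{kv18}, with $\sigma$ in a compact subinterval of $(0,\infty)$, accuracy $\epsilon$ is attained with $O(p^{3/4}\epsilon^{-1/2}+\epsilon^{-2})$ observations. The corresponding rate is minimax when $p\ge n^{1+\eta}$.
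\end{itemize}

The estimator treats a crude risk score as a measurement of the linear predictor with Gaussian error of unknown variance. Its ingredients have a history. The score goes back to \cite{brill83}, and ratios of cumulants were used for errors in variables by \cite{geary42}. That logistic regression is identified in the presence of Gaussian measurement error is due to \cite{kuch95}, and \cite{sh13} give a general identification theory for nonlinear regression. Our contributions are the use of this phenomenon to dispense with $\Sigma$ in high dimension, the treatment of the zero-inflated GEV family, and the matching lower bounds.

Section~\ref{sec:model} presents the model and the estimator. Section~\ref{sec:ident} deals with identifiability, Section~\ref{sec:upper} with rates and asymptotic normality, and Section~\ref{sec:lower} with optimality. Section~\ref{sec:two} lets immunity depend on the predictors. Section~\ref{sec:disc} discusses limitations and open questions.

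\section{Model}
\label{sec:model}

\subsection{The model set-up}

We observe independent copies $(Y_i,\X_i)$, $i=1,\dots,n$, of an infection status $Y\in\{0,1\}$ and a vector $\X\sim\mathcal N_p(\mu,\Sigma)$. The dimension $p$ may depend on $n$. An unobserved indicator $S$ equals $1$ for a susceptible subject and $0$ for an immune one, and immunes have $Y=0$. Until Section~\ref{sec:two} we take $\PP(S=1\mid\X)=c$, as in the final fit to the dengue data in \cite{ddd21}. The model is
\begin{equation}\label{model}
\PP(Y=1\mid\X)=c\,G\{a+\beta'(\X-\mu)\},\qquad \sigma^2=\beta'\Sigma\beta,
\end{equation}
where the link $G$ is a distribution function and $1-c$ is the cure fraction. The GEV link is
\[
G_\tau(x)=1-\exp\{-(1-\tau x)_+^{-1/\tau}\},\qquad G_0(x)=1-\exp(-e^x).
\]
The parameter of interest $\psi$ consists of $a$, $\sigma$, and those of $c$ and $\tau$ that are unknown. Its dimension is $k\in\{2,3,4\}$. It determines the distribution of the risk among susceptibles. The mean $\mu$, the matrix $\Sigma$ and the direction of $\beta$ are unknown nuisance parameters.

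Let $\xi\sim G$ and $N\sim\mathcal N(0,1)$ be independent, and let $\Phi$ be the standard normal distribution function. The smoothed link
\[
F(x)=\E\,G(x+\sigma N)=\E\,\Phi\{(x-\xi)/\sigma\}
\]
is the distribution function of $\xi+\sigma N$. It is analytic in $x$, and satisfies $F'>0$ and $\partial_\sigma F=\sigma F''$. For the GEV link we can take $\xi=\int_0^{\log E}e^{-\tau s}\,ds$ with $E$ standard exponential, so that $|\partial_\tau\xi|\le|\xi\log E|$. Since derivatives of $\Phi$ have Gaussian decay, dominated convergence shows that each $F^{(j)}(a)$ is $C^1$ in $\psi$ and that $\partial_\tau F$ is analytic in $x$. This holds for all real $\tau$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Constants $C$ do not depend on $n$ or $p$. Our rates are
\[
\eps_j=n^{-1/2}(1+p/n)^{j/2}.
\]

\subsection{The proposed estimation procedure}

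Tilting the law of $\X$ by $e^{t'\X}$ shifts its mean by $\Sigma t$. Hence
\begin{equation}\label{tilt}
\E(Ye^{t'\X})\big/\E(e^{t'\X})=c\,F(a+\beta'\Sigma t),\qquad t\in\R^p.
\end{equation}
The left side generates the joint cumulants in which $Y$ appears once. Thus, if $T$ is a linear form in $\X$ and $w=\cov(\beta'\X,T)$,
\begin{equation}\label{gamma}
\gamma_j:=\cum(Y,\underbrace{T,\dots,T}_{j})=c\,w^jF^{(j)}(a),\qquad j\ge0.
\end{equation}
When $w\neq0$, the ratios
\[
q_j(\psi):=\frac{\gamma_j}{\gamma_1^{\,j}}=\frac{cF^{(j)}(a)}{\{cF'(a)\}^j}
\]
involve none of the nuisance parameters. Note that $q_0=\PP(Y=1)$ and $q_1=1$. For $J\ge2$, put $\mathbf q_J=(q_0,q_2,\dots,q_J)'\in\R^J$. The estimator is computed in three steps.
\begin{enumerate}
\item On the first half of the sample, compute the empirical covariance $\widehat v\in\R^p$ between $Y$ and $\X$.
\item On the second half, compute the empirical cumulants $\widehat\gamma_0,\dots,\widehat\gamma_J$ for the score $T=\widehat v'\X$. Set $\widehat q_j=\widehat\gamma_j/\widehat\gamma_1^{\,j}$, or $\widehat q_j=0$ if $\widehat\gamma_1=0$.
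\item Let $\widehat\psi_n$ minimize $|\widehat{\mathbf q}_J-\mathbf q_J(\psi)|$ over a compact parameter set $\mathcal P$.
\end{enumerate}
The first two steps take $O(np)$ operations. The third has at most four variables, and a minimizer always exists.

\section{Identifiability}
\label{sec:ident}

We use the following conditions, in which $\kappa>1$ is fixed.
\begin{description}
\item[C1] $\|\Sigma\|\le\kappa$ and $|\beta|^2\le\kappa\sigma^2$.
\item[C2] $\psi$ lies in a known compact set $\mathcal P$, on which $\sigma>0$ and $0<c\le1$.
\item[C3] Either $G=G_\tau$, or $G$ is known and is neither a normal distribution nor a point mass.
\end{description}
Condition C1 holds for every $\beta$ if the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$. It also allows singular $\Sigma$.

We call $\psi$ \emph{regular} if the $k\times k$ matrix $D\mathbf q_k(\psi)$ is invertible and the last column of its inverse has a nonzero entry for each of $\sigma,c,\tau$ that is unknown. The second requirement says that these parameters all move when $q_k$ varies and the lower ratios are held fixed.

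\begin{theorem}[Identifiability]\label{th:id}
Assume C2 and C3.
\begin{enumerate}
\item[(i)] There are finite constants $J$ and $C$ such that
\begin{equation}\label{embed}
|\psi-\tilde\psi|\le C\,|\mathbf q_J(\psi)-\mathbf q_J(\tilde\psi)|\qquad\text{for all }\psi,\tilde\psi\in\mathcal P.
\end{equation}
\item[(ii)] For each value of the other parameters, $\psi$ is regular for all $a$ outside a discrete set. If $\mathcal P$ is a small enough ball around a regular point, then \eqref{embed} holds with $J=k$.
\end{enumerate}
\end{theorem}

\proofof{Theorem \ref{th:id}}

\step{Step 1: uniqueness.} We claim that, for $u,\tilde u>0$, the identity
\begin{equation}\label{same}
cF(a+ux)=\tilde c\tilde F(\tilde a+\tilde ux),\qquad x\in\R,
\end{equation}
forces $\psi=\tilde\psi$ and $u=\tilde u$. Letting $x\to\infty$ gives $c=\tilde c$. By symmetry, we may assume $s^2:=\sigma^2/u^2-\tilde\sigma^2/\tilde u^2\ge0$. Cancelling a Gaussian factor from the characteristic functions gives
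\[
(\xi-a)/u+sN\overset{d}{=}(\tilde\xi-\tilde a)/\tilde u.
\]

Suppose that $s\neq0$. Both tails of the left side are then at least $e^{-Cx^2}$ for large $x$. A GEV variable is bounded on one side, or has upper tail $\exp(-e^x)$, so this is impossible for the GEV link.

For a known link with characteristic function $\hat g$, we get $|\hat g(rt)|=|\hat g(t)|e^{-u^2s^2t^2/2}$, where $r=u/\tilde u$. For small $t\ne0$, the sequence $|\hat g(r^jt)|$ is strictly decreasing, which rules out $r\le1$. If $r>1$, iterating along $t/r^j$ gives $|\hat g(t)|=\exp[-u^2s^2t^2/\{2(r^2-1)\}]$. The difference of two independent copies of $\xi$ is then normal. By Cram\'er's decomposition theorem $\xi$ is normal, contrary to C3.

Hence $s=0$. Distinct GEV shapes give distinct types of distribution, and the only increasing affine map that preserves a nondegenerate law is the identity. So the shapes agree, $u=\tilde u$ and $a=\tilde a$, and then $\sigma=\tilde\sigma$.

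\step{Step 2: linear independence.} We claim that the functions
\begin{equation}\label{five}
F,\quad F',\quad xF',\quad F'',\quad\partial_\tau F
\end{equation}
are linearly independent, the last being present only for the GEV link. Suppose that a combination with coefficients $\alpha_0,\dots,\alpha_4$ vanishes. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and define $\chi$ by $\chi(\xi)=-\partial_\tau\xi$. With derivatives of $G$ taken as distributions,
\[
xF'=(xG')*\phi_\sigma-\sigma^2F'',\qquad \partial_\tau F=(\chi G')*\phi_\sigma.
\]
Gaussian convolution is injective on tempered distributions. Therefore, with $\alpha=\alpha_3-\sigma^2\alpha_2$,
\begin{equation}\label{ode}
\alpha_0G+(\alpha_1+\alpha_2x+\alpha_4\chi)G'+\alpha G''=0.
\end{equation}

For a known link, the Fourier transform of \eqref{ode} reads $\alpha_2\hat g'=(\alpha_0/t-i\alpha_1-\alpha t)\hat g$ on $t>0$. If $\alpha_2\ne0$, then
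\[
\hat g(t)=Ct^{\alpha_0/\alpha_2}\exp\{-(i\alpha_1t+\alpha t^2/2)/\alpha_2\}.
\]
Since $\hat g(0)=1$, we must have $\alpha_0=0$, and $G$ is normal or degenerate, contrary to C3. So $\alpha_2=0$. As $\hat g\ne0$ near zero, the other coefficients vanish too.

For the GEV link, work on the interval where $\lambda=-\log(1-G_\tau)$ lies in $(0,\infty)$. Put $s=\log\lambda$ and $\partial=d/ds$. Then $\partial x=e^{-\tau s}$ and $\partial\chi=se^{-\tau s}$. After division by $\lambda e^{-\lambda}$, equation \eqref{ode} becomes
\[
\alpha_0\frac{e^\lambda-1}{\lambda}+e^{\tau s}(\alpha_1+\alpha_2x+\alpha_4\chi)+\alpha\lambda^{2\tau}(1+\tau-\lambda)=0.
\]
The operator $\partial-\tau$ sends the middle term to $\alpha_2+\alpha_4s$. Applying $\partial^2(\partial-\tau)$ therefore gives
\[
\alpha_0\sum_{j\ge1}\frac{j^2(j-\tau)}{(j+1)!}\lambda^j+\alpha(1+\tau)\lambda^{2\tau}\{4\tau^3-(2\tau+1)^2\lambda\}=0.
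\]
The series grows faster than any power of $\lambda$, so $\alpha_0=0$. If $\tau\ne-1$, it follows that $\alpha=0$. If $\tau=-1$, then $G''$ has an atom at $-1$ while the other terms of \eqref{ode} are functions, so again $\alpha=0$. Finally, $\alpha_2+\alpha_4s\equiv0$ gives $\alpha_2=\alpha_4=0$, and then $\alpha_1=\alpha_3=0$.

\step{Step 3: proof of (i).} Take $u=1/\{cF'(a)\}$. The $q_j$ are the derivatives at zero of the analytic function $x\mapsto cF(a+ux)$. By Step 1, the sequence $(q_j)_{j\ge0}$ determines $\psi$.

For a tangent vector $\dot\psi$, with induced derivative $\dot u$, we have $\dot q_j=u^j\Delta^{(j)}(a)$, where
\[
\Delta(x)=\dot cF+c\{\dot a+(\dot u/u)(x-a)\}F'+c\sigma\dot\sigma F''+c\dot\tau\,\partial_\tau F.
\]
If all the $\dot q_j$ vanish, then $\Delta\equiv0$, and Step 2 gives $\dot\psi=0$.

If (i) failed, there would be points $\psi_J\ne\tilde\psi_J$ in $\mathcal P$ with
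\[
|\mathbf q_J(\psi_J)-\mathbf q_J(\tilde\psi_J)|\le|\psi_J-\tilde\psi_J|/J.
\]
Along a subsequence, both points and their normalized difference converge. The two limit points have the same ratios, so they coincide. The limiting unit vector is then annihilated by every $Dq_j$, a contradiction.

\step{Step 4: proof of (ii).} Remove $F$ from \eqref{five} if $c$ is known, and $\partial_\tau F$ if the link is known. This leaves $k+1$ functions. Linearly independent analytic functions on $\R$ have a Wronskian with isolated zeros. So, for $a$ outside a discrete set, the Wronskians at $a$ of this family and of all its subfamilies are nonzero.

Fix such an $a$, and recall that $\dot q_1=0$. If $\dot q_0=\dots=\dot q_k=0$, all the coefficients of $\Delta$ vanish. Hence $D\mathbf q_k$ is invertible. Suppose next that $\dot q_0=\dots=\dot q_{k-1}=0$ and that one of the unknown $\sigma,c,\tau$ has derivative zero. Then $\Delta$ involves only $k$ of the functions, and again $\dot\psi=0$. Thus $\psi$ is regular. The last assertion follows from the inverse function theorem. \eop

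\section{Consistency and asymptotic normality}
\label{sec:upper}

For a coordinate $\vartheta$ of $\psi$, let $\ell(\psi)$ be the corresponding row of $(D\mathbf q_J'D\mathbf q_J)^{-1}D\mathbf q_J'$. The delta-method standard error $\widehat s_n$ is defined by
\[
\widehat s_n^{\,2}=n_2^{-1}\,\widehat d\,\widehat\Omega\,\widehat d\,',\qquad \widehat d=\ell(\widehat\psi_n)\,\partial\widehat{\mathbf q}_J/\partial\widehat\gamma.
\]
Here $n_2$ is the size of the second half, and $\widehat\Omega$ is the plug-in estimate, from that half, of the asymptotic covariance of $\widehat\gamma=(\widehat\gamma_0,\dots,\widehat\gamma_J)'$.

\begin{theorem}[Rate and asymptotic normality]\label{th:up}
Assume C1--C3, and let $J$ satisfy \eqref{embed}.
\begin{enumerate}
\item[(i)] Uniformly over all parameters satisfying C1 and C2,
\[
|\widehat\psi_n-\psi|=O_{\PP}(\min\{1,\eps_J\}).
\]
In particular, $\widehat\psi_n$ is root-$n$ consistent if $p=O(n)$, and consistent if $p=o(n^{1+1/J})$.
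\item[(ii)] Fix $\psi$ in the interior of $\mathcal P$ and suppose that $\eps_J\to0$. Assume either that $p=O(n)$, or that $J=k$, $\psi$ is regular and $\vartheta$ is one of $\sigma,c,\tau$. Then
\[
(\widehat\vartheta_n-\vartheta)/\widehat s_n\overset{d}{\longrightarrow}\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

\proofof{Theorem \ref{th:up}}
For fixed linear forms $T_1,\dots,T_j$ in $\X$, an empirical cumulant computed from a fixed fraction of the sample satisfies
\begin{equation}\label{cumerr}
\E\{\widehat{\cum}(Y,T_1,\dots,T_j)-\cum(Y,T_1,\dots,T_j)\}^2\le\frac{C_j}{n}\prod_{l=1}^j\var(T_l).
\end{equation}
Indeed, by shift invariance and multilinearity, we may take each $T_l$ standard normal. The empirical cumulant is then a fixed polynomial in averages of variables whose moments of each order are bounded.

(i) The set $\mathcal P$ is bounded, so by passing to subsequences we may assume $\eps_J\to0$. By \eqref{tilt}, $\widehat v$ estimates $v=cF'(a)\Sigma\beta$. The Cauchy--Schwarz inequality and C1 give
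\[
|\Sigma\beta|^2\ge\sigma^4/|\beta|^2\ge\sigma^2/\kappa,\qquad \beta'\Sigma^3\beta\le\kappa^2\sigma^2.
\]
Apply \eqref{cumerr} to $\beta'\Sigma\X$ and to each coordinate of $\Sigma^{1/2}\X$. Since $\tr\Sigma^2\le\kappa^2p$,
\[
\beta'\Sigma\widehat v=cF'(a)|\Sigma\beta|^2+O_{\PP}(n^{-1/2}),\qquad \widehat v'\Sigma\widehat v=O_{\PP}(1+p/n).
\]

Now condition on the first half. The estimator and its standard error are unchanged by affine transformations of $T$, so in the analysis we take $T$ standard normal. Its covariance with $\beta'\X$ is $w=\beta'\Sigma\widehat v/(\widehat v'\Sigma\widehat v)^{1/2}$. With probability tending to one, $0<w\le\sigma$. Moreover, $w^{-2}=O_{\PP}(1+p/n)$. By \eqref{gamma} and \eqref{cumerr},
\begin{equation}\label{xj}
x_j:=\widehat\gamma_j/w^j=cF^{(j)}(a)+O_{\PP}(n^{-1/2}w^{-j}),\qquad 0\le j\le J.
\end{equation}
We have $\widehat q_j=x_j/x_1^j$, and $cF'(a)$ is bounded away from zero on $\mathcal P$. Thus
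\[
|\widehat{\mathbf q}_J-\mathbf q_J(\psi)|=O_{\PP}(n^{-1/2}w^{-J})=O_{\PP}(\eps_J).
\]
By definition of $\widehat\psi_n$, the distance $|\mathbf q_J(\widehat\psi_n)-\mathbf q_J(\psi)|$ is at most twice this error. Inequality \eqref{embed} gives (i).

(ii) By \eqref{embed}, $D\mathbf q_J(\psi)$ has full rank. The first-order condition for $\widehat\psi_n$ and a Taylor expansion in the variables \eqref{xj} give
\begin{equation}\label{lin}
\widehat\vartheta_n-\vartheta=d\,(\widehat\gamma-\gamma)+o_{\PP}(n^{-1/2}w^{-J}),\qquad d=\ell(\psi)\,\partial\mathbf q_J/\partial\gamma.
\end{equation}
Similarly, $\widehat d-d=o_{\PP}(w^{-J})$.

In both cases of the theorem, $w^{-J}/|d|=O_{\PP}(1)$. If $p=O(n)$, this holds because $\ell(\psi)\ne0$ and $w^{-1}=O_{\PP}(1)$. In the other case, the last entry of $\ell(\psi)$ is nonzero by regularity, and the last entry of $d$ is this number divided by $\{cwF'(a)\}^J$.

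The influence function of $\widehat\gamma_j$ is the $j$th derivative at $t=0$ of
\[
\{Y-cF(a+wt)\}e^{tT-t^2/2}.
\]
Any nontrivial combination of these functions has the form $YP_1(T)+P_2(T)$, with polynomials $P_1\ne0$ and $P_2$. Its variance is at least $\E\{P_1(T)^2\var(Y\mid\X)\}$, which is positive. The covariance matrix $\Omega(w)$ of the influence functions is continuous in $w$ by \eqref{tilt}. It is therefore uniformly positive definite on $[0,\sigma]$.

All moments are uniformly bounded, so $\widehat\Omega-\Omega(w)=o_{\PP}(1)$, and Lyapunov's theorem applies conditionally on the first half. Together with \eqref{lin}, this proves (ii). \eop

\section{Minimax rates}
\label{sec:lower}

\subsection{The lower bound and its consequences}

The estimator discards everything but a few ratios. The next theorem shows that parameter values sharing the ratios of order below $m$ cannot be separated at a better rate than $\eps_m$ by any method.

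\begin{theorem}[Lower bound]\label{th:low}
Assume C2, and let the link be $G_\tau$ or any known distribution function. Let $m\ge2$, and let $t\mapsto\psi(t)$ be a $C^1$ curve in $\mathcal P$, defined near $0$, along which $q_0,\dots,q_{m-1}$ are constant. Let $\vartheta$ be a coordinate whose derivative along the curve is nonzero at $0$. For every $\kappa>1$ and $\eta>0$ there is $\delta>0$ such that, for all large $n$ and all $p\ge n^{1+\eta}$,
\[
\inf_{\widehat\vartheta}\ \sup\ \PP\big(|\widehat\vartheta-\vartheta|\ge\delta\min\{1,\eps_m\}\big)\ge\frac14.
\]
The supremum may be restricted to $\psi$ on the curve, $\mu=0$, and matrices $\Sigma$ with spectrum in $[1/\kappa,\kappa]$ and $\operatorname{rank}(\Sigma-I)\le m$.
\end{theorem}

We first draw three consequences. Minimax rates are understood in probability, over all parameters satisfying C1 and C2.

\begin{corollary}[Sharp local thresholds]\label{cor:sharp}
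Assume C3. Let $\mathcal P$ be a small enough ball around a regular point, with $c<1$ there if $c$ is unknown. Let $\vartheta$ be any of the unknown $\sigma,c,\tau$. If $p\ge n^{1+\eta}$ for a fixed $\eta>0$, the minimax rate for $\vartheta$ is
\[
\min\{1,(p^k/n^{k+1})^{1/2}\}.
\]
For any sequence $p=p_n$, a uniformly consistent estimator of $\vartheta$ exists if and only if $n/p^{k/(k+1)}\to\infty$.
\end{corollary}

\proofof{Corollary \ref{cor:sharp}}
Use Theorem~\ref{th:up} with $J=k$. Apply Theorem~\ref{th:low} with $m=k$ to the curve along which only the last coordinate of $\mathbf q_k$ varies. If $n/p^{k/(k+1)}$ is bounded along a subsequence, then eventually $p\ge n^{1+1/(2k)}$ along it, and $\eps_k$ stays away from zero. \eop

\begin{corollary}[The probit link is the only exception]\label{cor:probit}
Let $G$ be known and nondegenerate, and let $\mathcal P$ have nonempty interior. There exists $\eta>0$ for which $\sigma$ has a uniformly consistent estimator at $p=\lceil n^{1+\eta}\rceil$ if and only if $G$ is not normal.
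\end{corollary}

\proofof{Corollary \ref{cor:probit}}
If $G$ is not normal, apply Theorems~\ref{th:id} and~\ref{th:up}. If $G$ is $\mathcal N(x_0,s^2)$, every $q_j$ depends only on $c$ and $(a-x_0)/(s^2+\sigma^2)^{1/2}$. Hold these two numbers fixed, vary $\sigma$, and apply Theorem~\ref{th:low} with $m>1+1/\eta$. \eop

Write $\Lambda(x)=1/(1+e^{-x})$. The next result concerns the logistic model of \cite{kv18}, for which the threshold is $p^{1/2}$ when $\Sigma=I$ is known.

\begin{corollary}[Logistic regression without intercept]\label{cor:logit}
Let $G=\Lambda$, with $c=1$, $a=0$ and $\mu=0$ known. Let $\sigma$ range over any compact subinterval of $(0,\infty)$ of positive length. Under C1, both $\sigma$ and the optimal classification error $\E\Lambda(-\sigma|N|)$ can be estimated at rate $\min\{1,\eps_3\}$. This rate is minimax if $p\ge n^{1+\eta}$ for a fixed $\eta>0$.
\end{corollary}

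\proofof{Corollary \ref{cor:logit}}
By symmetry, $q_0=1/2$ and $q_2=0$ for every $\sigma$. A logistic variable has the law of $U^{1/2}N$, for a nondegenerate positive $U$ independent of $N$ \citep{am74}. Put $m_j=\E(U+\sigma^2)^{-j/2}$. Then $q_3=-2\pi m_3/m_1^3$, and
\[
\frac{d\log|q_3|}{d(\sigma^2)}=-\frac32\Big(\frac{m_5}{m_3}-\frac{m_3}{m_1}\Big)<0
\]
by the strict Cauchy--Schwarz inequality. Thus \eqref{embed} holds with $J=3$, and Theorem~\ref{th:low} applies with $m=3$. The classification error has a continuous negative derivative in $\sigma$, so it has the same rates. \eop

\subsection{Comparison of two Gram matrices}

The proof of Theorem~\ref{th:low} hides a low-dimensional model in a random subspace, a device familiar from \cite{dks17}. Only the Gram matrix of the predictors is then relevant, and we need the following comparison. Its proof uses a cumulant expansion of the kind found in \cite{barbour86}.

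\begin{lemma}\label{lem:gram}
Fix $m\ge2$, $\eta>0$ and $L>1$, and put $D=\lceil4/\eta\rceil$. For $i\le n$, let $\nu_{0,i}$ and $\nu_{1,i}$ be laws on $\R^m$ under which $\exp(|x|^2/L)$ has mean at most $L$. Suppose that their moments of order at most $2D$ differ by at most $\zeta$. Under $\E_s$, $0\le s\le1$, let $W_1,\dots,W_n$ be independent with laws $\nu_{s,i}=(1-s)\nu_{0,i}+s\nu_{1,i}$, and let $M=(W_i'W_j)_{i,j\le n}$. Assume that
\begin{equation}\label{forest}
\E_s\prod_{\{i,j\}\in\mathcal F}M_{ij}\quad\text{does not depend on }s
\end{equation}
for every forest $\mathcal F$ on $\{1,\dots,n\}$ with fewer than $m$ edges. Let $V$ be an independent Wishart matrix with scale $I_n$ and $p-m$ degrees of freedom. For large $n$ and $p\ge n^{1+\eta}$, the total variation distance between the laws of $M+V$ at $s=0$ and $s=1$ is at most
\[
C\zeta\big\{(n/p)^{1/2}+(n^{m+1}/p^m)^{1/2}\big\}+C/n,
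\]
where $C$ depends only on $m$, $\eta$ and $L$.
\end{lemma}

\proofof{Lemma \ref{lem:gram}}
Let $0\le h\le1$ be a measurable function on symmetric matrices, and put $f(A)=\E h(A+V)$. We must bound $|\E_1f(M)-\E_0f(M)|$.

\step{Step 1: the Wishart noise smooths $h$.} We claim that
\begin{equation}\label{smooth}
\sup_A|\nabla^jf(A)|\le Cp^{-j/2},\qquad 1\le j\le D+1.
\end{equation}
Write $V=V_0+V_1+\dots+V_j$ with independent Wishart terms, where $V_1,\dots,V_j$ each have $d=\lfloor(p-m)/j\rfloor$ degrees of freedom. Their density is proportional to $(\det A)^{(d-n-1)/2}e^{-\tr A/2}$ on the positive definite cone. For large $n$, its extension by zero is $C^2$ with integrable derivatives.

Let $Z_l$ be minus the gradient of the log-density at $V_l$. We use the inverse Wishart moment
\[
\E V_l^{-2}=\frac{d-1}{(d-n)(d-n-1)(d-n-3)}\,I_n
\]
\citep{vr88}. For symmetric $A$, the information identity gives
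\[
\E\langle A,Z_l\rangle^2=\frac{d-n-1}{2}\,\E\tr(V_l^{-1}AV_l^{-1}A)\le\frac{d-n-1}{2}\tr(A^2\,\E V_l^{-2})\le\frac{C|A|^2}{p}.
\]
Differentiating each of the $j$ densities once, we obtain
\[
\nabla^jf(A)=\E\{h(A+V)\,Z_1\otimes\dots\otimes Z_j\}.
\]
By independence, $\E\langle\mathcal T,Z_1\otimes\dots\otimes Z_j\rangle^2\le(C/p)^j|\mathcal T|^2$ for every tensor $\mathcal T$. The Cauchy--Schwarz inequality gives \eqref{smooth}.

\step{Step 2: $f(M)$ is nearly a polynomial.} Fix $s\in(0,1)$. Let $P$ be the polynomial of degree at most $D$ such that $R=f-P$ satisfies $\E_s\nabla^jR(M)=0$ for $0\le j\le D$. These equations determine the coefficients of $P$ successively, starting from the highest degree. They also give $|\nabla^jR(A)|\le n^C(1+|A|)^D$ for $j\le D$, because the moments of $|M|$ are polynomially bounded in $n$. We claim that, uniformly in $s$,
\begin{equation}\label{poly}
\E_sR(M)^2\le Cn^{-3}.
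\end{equation}

Put $r_j=\E_s|\nabla^jR(M)|^2$. Replacing $W_i$ by an independent copy $W_i^*$ changes $M$ by a matrix $\Delta_i$ supported on row and column $i$. Since $\nabla^jR(M)$ is centred, the Efron--Stein inequality gives
\[
r_j\le\tfrac12\sum_i\E_s|\nabla^jR(M+\Delta_i)-\nabla^jR(M)|^2.
\]
Expand at $M$, using $\nabla^{D+1}R=\nabla^{D+1}f$ and \eqref{smooth} for the remainder:
\[
r_j\le C\sum_{l=1}^{D-j}\E_s\sum_i\big|\nabla^{j+l}R(M)[\Delta_i^{\otimes l}]\big|^2+Cp^{-(D+1)}\sum_i\E_s|\Delta_i|^{2(D+1-j)}.
\]
Each matrix position lies in the support of at most two of the $\Delta_i$. Hence, for $l\ge1$,
\[
\sum_i\big|\nabla^{j+l}R(M)[\Delta_i^{\otimes l}]\big|^2\le2\max_i|\Delta_i|^{2l}\,|\nabla^{j+l}R(M)|^2.
\]

When all the $|W_i|$ and $|W_i^*|$ are at most $\log n$, we have $|\Delta_i|^2\le K:=8n\log^4n$. The complementary event has probability at most $2Ln\exp(-\log^2n/L)$. By the Cauchy--Schwarz inequality and the polynomial bounds above, its contribution is smaller than every power of $1/n$. Therefore
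\[
K^jr_j\le C\sum_{l=1}^{D-j}K^{j+l}r_{j+l}+Cn(K/p)^{D+1}+Cn^{-3}.
\]
Since $\eta(D+1)>4$, the middle term is $O(n^{-3})$. Downward induction from $j=D$ proves \eqref{poly}.

\step{Step 3: differentiation in $s$.} Keep $P$ and $R$ fixed while differentiating. The functions $\varphi_i=d(\nu_{1,i}-\nu_{0,i})/d\nu_{s,i}$ have mean zero under $\nu_{s,i}$, and second moment at most $2/\min(s,1-s)$. By \eqref{poly},
\begin{equation}\label{rem}
\Big|\frac{d}{ds}\E_sR(M)\Big|=\Big|\E_s\Big\{R(M)\sum_i\varphi_i(W_i)\Big\}\Big|\le\frac{C}{n\sqrt{\min(s,1-s)}}.
\end{equation}
Let $\mathcal K_j$ be the $j$th cumulant tensor of $M$ under $\E_s$, and let $\dot{\mathcal K}_j$ be its derivative in $s$. Then
\begin{equation}\label{cumid}
\frac{d}{ds}\E_sP(M)=\sum_{j=1}^D\frac1{j!}\big\langle\dot{\mathcal K}_j,\E_s\nabla^jP(M)\big\rangle.
\end{equation}
To see this, differentiate the formal identity $\E_se^{\langle A,M\rangle}=\exp(\sum_j\langle\mathcal K_j,A^{\otimes j}\rangle/j!)$ and compare degrees in $A$. This proves \eqref{cumid} for powers of linear forms, which span the polynomials. Also, $\E_s\nabla^jP(M)=\E_s\nabla^jf(M)$, which has norm at most $Cp^{-j/2}$.

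An entry of $\mathcal K_j$ is indexed by $j$ pairs of subjects, that is, by a multigraph with $j$ edges and possibly loops. By independence, it vanishes unless this multigraph is connected. Each entry is a fixed polynomial in moments of order at most $2j$, so its derivative is at most $C\zeta$ in absolute value.

A connected multigraph with $j$ edges is either a tree on $j+1$ vertices or has at most $j$ vertices. So there are $O(n^{j+1})$ tree entries and $O(n^j)$ other connected entries. A tree entry is a polynomial in the moments of its subforests, and by \eqref{forest} its derivative vanishes when $j<m$. It follows that \eqref{cumid} is bounded in absolute value by
\[
C\zeta\sum_{1\le j<m}(n/p)^{j/2}+C\zeta\sum_{m\le j\le D}(n^{j+1}/p^j)^{1/2}.
\]
Adding \eqref{rem} and integrating over $s$ completes the proof. \eop

\subsection{The least favourable covariance matrices}

It remains to construct two models that satisfy \eqref{forest}. We use a chain of $m$ correlated predictors. The response is correlated only with the first, and we alter the variance of the last. This alteration changes $\sigma$, but no small forest can detect it. It plays the role that the matching of spectral moments plays in \cite{vg18} and \cite{kv18}.

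\proofof{Theorem \ref{th:low}}

\step{Step 1: construction.} Let $\Sigma_z$ be the $m\times m$ tridiagonal matrix with diagonal $(1,\dots,1,1+z)$ and all adjacent off-diagonal entries equal to $\alpha>0$. For small $\alpha$ and $|z|$, its spectrum lies in $[1/\kappa,\kappa]$. Moreover,
\begin{equation}\label{corner}
\frac{d}{dz}(\Sigma_z^{-1})_{11}=-\{(\Sigma_z^{-1})_{1m}\}^2=-\frac{\alpha^{2(m-1)}}{(\det\Sigma_z)^2}\ne0.
\end{equation}
Write $u=1/\{cF'(a)\}$ as before. Choose the constant $\varrho>0$ so that the equation
\[
\varrho^2u^2(\Sigma_z^{-1})_{11}=\sigma^2
\]
holds at $\psi(0)$ with $z=0$. By \eqref{corner}, for small $t$ it has a $C^1$ solution $z=z(t)$ at $\psi(t)$, with $z(0)=0$.

Let $W\sim\mathcal N_m(0,\Sigma_z)$, and put $\beta_*=\varrho u\Sigma_z^{-1}(1,0,\dots,0)'$, so that $\beta_*'\Sigma_z\beta_*=\sigma^2$. Generate $Y$ from \eqref{model} with predictor $W$ and coefficient $\beta_*$. By \eqref{tilt},
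\begin{equation}\label{mgf}
\E(Ye^{x'W})=e^{x'\Sigma_zx/2}\sum_{j\ge0}q_j\frac{(\varrho x_1)^j}{j!},\qquad \E e^{x'W}=e^{x'\Sigma_zx/2}.
\end{equation}
Append $p-m$ independent standard normal coordinates to $W$, and apply an orthogonal matrix $O$ to obtain $\X$. For every $O$, this is an instance of \eqref{model} with parameter $\psi(t)$ and a covariance matrix of the required form.

\step{Step 2: reduction to Gram matrices.} We compare $\psi(0)$ with $\psi(t)$, drawing a single Haar-distributed $O$ for the whole sample. The responses have the same law in both models, since $q_0$ is constant. We may therefore condition on them. By orthogonal invariance, the law of the predictors given their Gram matrix is also the same in both models.

That Gram matrix is $M+V$, as in Lemma~\ref{lem:gram}. The laws $\nu_{0,i}$ and $\nu_{1,i}$ are those of $W$ given $Y=Y_i$, under $\psi(0)$ and $\psi(t)$ respectively. Each is at most $1/\min(q_0,1-q_0)$ times a normal law with bounded covariance, which gives the tail condition. By \eqref{mgf}, we may take $\zeta=C|t|$.

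\step{Step 3: the forest condition.} By \eqref{mgf}, a conditional moment of coordinates $l_1,\dots,l_d$ of $W$ is a sum over partitions of the $d$ positions into pairs and singletons. A pair with coordinates $l,l'$ contributes $(\Sigma_z)_{ll'}$. Singletons must carry coordinate $1$, and $j$ of them contribute a factor depending only on $Y$, $\varrho$, $q_0$ and $q_j$. Two facts follow, and both pass to the mixtures $\nu_{s,i}$.
\begin{enumerate}
\item[(a)] If one position carries a coordinate $l\ge2$, the moment vanishes unless another position carries a coordinate at least $l-1$.
\item[(b)] If $d<m$ and coordinate $m$ is absent, the moment does not depend on $s$.
\end{enumerate}

Expand the inner products in \eqref{forest}. This gives a sum over assignments of a coordinate to each edge, and each term is a product of moments, one for each vertex. Suppose that a nonzero term assigns $m$ to some edge. By (a), we can continue from that edge without backtracking through edges with coordinates at least $m-1,m-2,\dots,1$. In a forest these $m$ edges are distinct, which is impossible because $\mathcal F$ has fewer than $m$ edges. So coordinate $m$ occurs in no nonzero term. All degrees are less than $m$, and (b) gives \eqref{forest}.

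\step{Step 4: conclusion.} Take $t=t_0\min\{1,\eps_m\}$. Since $\eps_m\le2^{m/2}(p^m/n^{m+1})^{1/2}$, Lemma~\ref{lem:gram} bounds the total variation distance between the two mixtures by $Ct_0+C/n$. This is at most $1/2$ for small $t_0$ and large $n$. The two values of $\vartheta$ differ by at least a constant times $t$. Any test between the mixtures has an error probability of at least $1/4$ under one of them. Applying this to the test that selects the value closer to $\widehat\vartheta$ proves the theorem. \eop

\section{Covariate-dependent immunity}
\label{sec:two}

We now take the logistic model for susceptibility used by \cite{ddd21}, and allow both coefficient vectors to be high-dimensional:
\begin{equation}\label{model2}
\PP(Y=1\mid\X)=G_\tau\{a+\beta'(\X-\mu)\}\,\Lambda\{b+\theta'(\X-\mu)\}.
\end{equation}
The two factors may share any or all of the predictors. Let $B=(\beta,\theta)$ and $\Gamma=B'\Sigma B$. The parameter of interest is now $\psi=(a,b,\tau,\Gamma)$. The cure fraction $1-\E\Lambda(b+\Gamma_{22}^{1/2}N)$ is a smooth function of it.

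In this section, let
\[
F(z)=\E\{G_\tau(z_1+N_1)\Lambda(z_2+N_2)\},\qquad (N_1,N_2)\sim\mathcal N_2(0,\Gamma).
\]
This is a bivariate distribution function. Its marginals $F_1$ and $F_2$ are smoothed GEV and logistic links. Let $g$ and $H$ be its gradient and Hessian at $(a,b)$. Put $Q=B'\Sigma^2B$, and let $A$ be the $2\times2$ matrix with columns $Qg$ and $QHQg$.
\begin{description}
\item[C4] $\psi$ lies in a known compact set $\mathcal P$ on which $\Gamma$ is positive definite. For a known $\kappa$, we have $\|\Sigma\|\le\kappa$ and $|\det A|\ge1/\kappa$.
\end{description}

\begin{remark}\normalfont
Let $g_\perp\ne0$ be orthogonal to $g$. The matrix $Q$ is positive definite, so $A$ is singular exactly when $g_\perp'HQg=0$. For fixed $(\tau,\Gamma)$, we have $Hg_\perp\ne0$ for almost every $(a,b)$. Otherwise, by analyticity, the level curves of $F$ would be straight lines, whereas each lies in a translated quadrant. For such $(a,b)$, singularity occurs only when $Q$ lies in a hyperplane.
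\end{remark}

\begin{theorem}[Covariate-dependent immunity]\label{th:two}
In model \eqref{model2} with Gaussian predictors and under C4, there are a finite $J$ and an estimator such that $|\widehat\psi_n-\psi|=O_{\PP}(\min\{1,\eps_J\})$ uniformly. In particular, $\psi$ and the cure fraction are estimated at rate $n^{-1/2}$ if $p=O(n)$, and consistently if $p=o(n^{1+1/J})$.
\end{theorem}

\proofof{Theorem \ref{th:two}}
For any invertible $2\times2$ matrix $A_*$, let $\gamma_{ij}(\psi,A_*)$ be the derivative of order $(i,j)$ at zero of $x\mapsto F\{(a,b)'+A_*x\}$. As in Section~\ref{sec:model}, these derivatives are $C^1$ in the parameters, and $F$ and $\partial_\tau F$ are analytic.

\step{Step 1: the $\gamma_{ij}$ determine $(\psi,A_*)$.} Equality of all derivatives for two parameter values gives $F(z)=\tilde F(z_0+Lz)$, where $L=\tilde A_*A_*^{-1}$ and $z_0=(\tilde a,\tilde b)'-L(a,b)'$. As $t\to\infty$, $F(tz)$ tends to $1$ in the open positive quadrant and to $0$ outside its closure. So $L$ maps the closed quadrant onto itself. It is therefore a positive diagonal matrix, possibly followed by an exchange of coordinates.

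An exchange is impossible: $F_1$ has one sub-Gaussian tail, while both tails of $\tilde F_2$ are at least exponential. Step 1 of the proof of Theorem~\ref{th:id}, applied to each marginal, gives $L=I$, $z_0=0$, and equality of $\tau$, $\Gamma_{11}$ and $\Gamma_{22}$. The joint characteristic functions near zero then give equality of $\Gamma_{12}$.

\step{Step 2: their differentials have no common kernel.} A tangent vector in the common kernel gives
\[
(\alpha+Lz)'\nabla F+\tfrac12\langle\dot\Gamma,\nabla^2F\rangle+\dot\tau\,\partial_\tau F=0,
\]
where now $L=\dot A_*A_*^{-1}$ and $\alpha=(\dot a,\dot b)'-L(a,b)'$.

Let $z_2\to\infty$. The derivatives involving $z_2$ tend to zero, and so does $z_2\partial_2F$, because $0\le\partial_2F\le F_2'$. The other derivatives tend to those of $F_1$. Since $F_1'>0$, we first obtain $L_{12}=0$. Step 2 of the proof of Theorem~\ref{th:id} then gives $\alpha_1=L_{11}=\dot\Gamma_{11}=\dot\tau=0$.

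Letting $z_1\to\infty$ in what remains gives, in the same way, $L_{21}=0$ and $\alpha_2=L_{22}=\dot\Gamma_{22}=0$. Finally $\dot\Gamma_{12}=0$, since $\partial_1\partial_2F>0$.

\step{Step 3: estimation.} Since $Q\preceq\kappa\Gamma$, there is a compact set $\mathcal A$ of invertible matrices that contains a ball of fixed radius around each $A$ allowed by C4. By the compactness argument for Theorem~\ref{th:id}(i), there is $J\ge2$ such that $(\gamma_{ij})_{i+2j\le J}$ has a Lipschitz inverse on $\mathcal P\times\mathcal A$. We may again assume $\eps_J\to0$.

Split the sample into thirds. On the first, compute $\widehat v_1=\widehat{\cum}(Y,\X)$. On the second, compute $\widehat v_2=\widehat{\cum}(Y,\X,\widehat v_1'\X)$. The right side of \eqref{tilt} is now $F\{(a,b)'+B'\Sigma t\}$. Hence $\widehat v_1$ estimates $\Sigma Bg$, and given $\widehat v_1$, the vector $\widehat v_2$ estimates $\Sigma BHB'\Sigma\widehat v_1$.

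Put $\omega=1+p/n$ and $A_n=B'\Sigma(\widehat v_1,\widehat v_2)$. Apply \eqref{cumerr} on each of these two thirds to the coordinates of $\Sigma^{1/2}\X$ and $B'\Sigma\X$. Since $B'\Sigma^3B\preceq\kappa^2\Gamma$, we obtain
\[
\widehat v_1'\Sigma\widehat v_1=O_{\PP}(\omega),\qquad \widehat v_2'\Sigma\widehat v_2=O_{\PP}(\omega^2),\qquad A_n=A+O_{\PP}(\eps_1).
\]
In particular, $A_n\in\mathcal A$ with probability tending to one.

On the last third, compute the empirical cumulant of $Y$, $i$ copies of $\widehat v_1'\X$ and $j$ copies of $\widehat v_2'\X$. By \eqref{cumerr}, it equals $\gamma_{ij}(\psi,A_n)+O_{\PP}(\eps_{i+2j})$. Fit these cumulants, for $i+2j\le J$, by least squares over $\mathcal P\times\mathcal A$. The Lipschitz inverse gives the stated rate. \eop

\section{Discussion and perspectives}
\label{sec:disc}

For Gaussian predictors and under our boundedness conditions, the cure fraction, the shape and the signal strength of zero-inflated GEV regression can be estimated when $p/n\to\infty$, without sparsity and without knowing $\Sigma$. The part of the linear predictor that a score misses acts as Gaussian noise. A probit link absorbs this noise into its own scale. A GEV link cannot, so the size of the missed part can be read from the shape of the regression on the score.

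This mechanism relies on a correctly specified link family and on the normality of the predictors. Our results are asymptotic, and the constants can be large, especially for links close to the probit. They concern scalar parameters and do not provide inference on individual coefficients.

Several questions remain open. The global order $J$ comes from compactness and is not explicit. Except in Corollary~\ref{cor:logit}, our sharp exponents are local and exclude a null set of parameters. The lower bounds require $p\ge n^{1+\eta}$, and we have not determined the sharp exponent for model \eqref{model2}. It would also be useful to remove the sample splitting, to identify the efficient variance, and to treat discrete predictors such as genotypes.

\end{document}
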